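# Ambiguous distributions share one exactly solvable noise floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training on sampled tokens at a constant learning rate $\eta$ leaves an error that more data does not remove. Zucchet, Lee and Linderman use a diffusion approximation to estimate it as $\eta(k-1)/(4k)$ for $k$ equally likely tokens, and count it among the roots of a curse of ambiguity. We ask what distribution the discrete algorithm actually learns. We identify it as the largest target probability tends to zero, and prove that the KL floor converges to one explicit function of $\eta$, whatever the shape of the target. For uniform targets, this formula holds up to a sharp transition at $\eta\approx\log k$. Past the transition the model repeats its last label, and we compute the floor there too. As a result, large learning rates reverse the sampling curse. Finally, we prove that this noise alone makes recursive training collapse, even with unlimited data, and we determine the collapse time.

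## 1 Introduction

A language model never observes a next-token distribution. It observes tokens drawn from it, and each one pulls the model toward a single answer. At a constant learning rate the prediction therefore keeps fluctuating, and anyone who samples from the model inherits these fluctuations.

Zucchet, Lee and Linderman [1] identify this noise as one of four reasons why ambiguous distributions are hard to learn. For a target uniform on $k$ tokens, they derive a floor of $\eta(k-1)/(4k)$ at leading order in $\eta$. They also show that the number of steps needed to fit the target grows like $k/\eta$. Ambiguous targets thus call for large learning rates, which is where the approximation behind their floor no longer applies. What does the algorithm learn there? We find that

> *The more ambiguous the target, the larger the learning rate it tolerates, and below that limit its noise floor is universal.*

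We establish three results.

- We identify the learned distribution and its limiting noise floor at every learning rate, for all targets whose largest probability tends to zero (Section 3.1).
- For uniform targets, we determine the floor up to $o(1)$ at all learning rates outside a window of width $O(\log\log k)$ around $\log k$ (Section 3.2).
- We determine how many generations of recursive training it takes for this noise to collapse a distribution to one token (Section 4).

Formal statements and complete proofs are in the appendices.

## 2 Learning from sampled tokens as a Markov chain

**The update.** We use the single-context model of [1, Appendix D]. Labels $y_t$ are drawn independently from a target $p$ supported on $k\ge2$ tokens. Stochastic gradient descent (SGD) on the cross-entropy updates the logits by

$$\ell_{t+1}=\ell_t+\eta\,(\mathbf 1_{y_t}-q_t),\qquad q_t=\operatorname{softmax}(\ell_t).\tag{1}$$

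We do not assume that $p$ is uniform unless we say so.

**The floor is a stationary quantity.** The mass outside the support vanishes during training. Long-run averages of the loss are then given by stationary laws of (1) on the support (Proposition 1). For such a law we study

$$F_p=\mathbb E\,D_{\rm KL}(p\,\|\,q),\qquad R_p=\mathbb E\,D_{\rm KL}(q\,\|\,p).$$

The first is the noise floor. The second is the entropy that the model loses, $R_p=H(p)-\mathbb E H(q)$, because $\mathbb Eq=p$. The stationary law is unique for $\eta<4$, and our results hold for every stationary law at every $\eta$.

**What earlier methods give.** Diffusion limits [2, 3] and step-size expansions [4] describe small learning rates. At finite learning rates there are exact covariances for quadratic losses [5], moment equations [6], and noise floors for softmax teacher–student models [7]. For $k=2$, Equation (1) is the two-player Elo system, whose stationary law has been studied for steps small enough that the update is nonexpansive [8, 9]. Two of our tools are known: stationary predictions are unbiased [10], and they obey a fluctuation–dissipation identity [11]. To our knowledge, the floor of (1) has not previously been computed beyond small-step approximations.

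## 3 The exact noise floor

### 3.1 Small probabilities: every target has the same floor

**Inverse probabilities evolve linearly.** For intuition, suppose that the softmax normalizer is constant and that $q_j$ is small. A step with $y_t\neq j$ turns $1/q_j$ into $e^{\eta q_j}/q_j\approx 1/q_j+\eta$. A step with $y_t=j$ also multiplies it by $e^{-\eta}$. This is the additive-increase, multiplicative-decrease rule of Internet congestion control [12]. Solving it suggests

$$q_{t,j}\approx\frac1{x_{t,j}},\qquad x_{t,j}=\eta\sum_{s<t}e^{-\eta N_j(s,t)},\tag{2}$$

where $N_j(s,t)$ counts the occurrences of $j$ among $y_s,\dots,y_{t-1}$. The waiting times of a rare token are nearly exponential, so $p_j/q_j$ should be distributed as

$$X=\eta\sum_{n\ge0}e^{-\eta n}E_n,\qquad E_n\ \text{i.i.d. standard exponential}.\tag{3}$$

**The floor in closed form.** The normalizer is not constant. It couples tokens that evolve on arbitrarily different time scales, and at large $\eta$ the update is not a contraction. Theorem 3 shows that (2) is nevertheless correct. As $\max_jp_j\to0$,

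> **Law 1**
> $$F_p\;\longrightarrow\;F(\eta):=\log\eta-\gamma+\sum_{n\ge1}\frac{\eta}{e^{n\eta}-1},\qquad R_p\;\longrightarrow\;R(\eta):=\frac\eta2-F(\eta),$$

where $\gamma$ is Euler's constant. The convergence is uniform over all support sizes and shapes of $p$.

**Where the factor $1/4$ comes from.** The series in Law 1 is the generating function of the number of divisors of an integer. Wigert's expansion of it [14, Theorem 7.15] gives

$$F(\eta)=\frac\eta4-\frac{\eta^2}{144}+O(\eta^4).$$

The first coefficient is $\zeta(0)^2$ and recovers the large-$k$ floor of [1]. At $\eta=1$ the exact value is $0.2430\ldots$, so their estimate is accurate there. For large $\eta$, however, $F(\eta)=\log\eta-\gamma+o(1)$. The floor grows logarithmically, whereas the diffusion approximation predicts linear growth.

### 3.2 Large learning rates: the curse reverses

**A transition at the entropy of the target.** Let $p$ be uniform. An observation multiplies a probability of about $1/k$ by $e^\eta$, so one label can take over the whole prediction once $e^\eta$ exceeds $k$. Theorems 3 and 6 show that Law 1 holds until this happens. As $k\to\infty$, uniformly in $\eta$,

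> **Law 2**
> $$F_p=\begin{cases}F(\eta)+o(1)&\text{if }\eta\le\log k-9\log\log k,\\[2pt] \eta\,(1-\tfrac1k)-\log k+o(1)&\text{if }\eta\ge\log k+3\log\log k.\end{cases}$$

In the first regime the floor is $O(\log\log k)$. In the second it grows linearly in $\eta$, and the model puts mass $1-o(1)$ on the most recent label.

**Two continuations can be harder than many.** The lower bound $F_p\ge\eta(1-1/k)-\log k$ holds for all $k$ and $\eta$ (Lemma 2). For $\eta\ge3$ the series in Law 1 is below $0.17$, which gives $F(\eta)<\eta/2-\log2$. At every such learning rate, a fair choice between two tokens has a higher floor than every sufficiently ambiguous uniform target. For large $\eta$, the floor at $k=\lceil\eta\rceil$ is $\eta-\log\eta-O(1)$, while its limit as $k\to\infty$ is only about $\log\eta$.

## 4 The noise floor in recursive training

**Collapse with unlimited data.** Models trained on the output of their predecessors lose diversity [15]. Analyses for discrete distributions attribute this to the finite sample drawn in each generation, and find collapse times that grow with the sample size [16, 17]. We remove that cause: each generation runs (1) to stationarity on fresh samples from the previous one.

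Law 1 says that each generation then loses about $R(\eta)$ nats of entropy. Theorem 7 shows that a single token $J$, distributed as the original target $p$, eventually takes all the mass. The number $T$ of generations in which no token holds a majority satisfies

> **Law 3**
> $$T=\frac{\log(1/p_J)}{R(\eta)}+o\big(H(p)\big)\quad\text{in }L^1,\text{ as }H(p)\to\infty.$$

The expected lifetime is therefore asymptotic to $H(p)/R(\eta)$. For a uniform target, $T$ concentrates at $\log k/R(\eta)$, which is about $3.9\log k$ at $\eta=1$.

## 5 Discussion

**Ambiguity also stabilizes training.** The sampling curse of [1] describes small learning rates. At large ones, a wide support protects the model, because no single label can dominate the prediction. The learning rate at which this protection ends is the entropy $\log k$.

**Unbiased predictions still lose diversity.** Since $\mathbb Eq=p$, the collapse in Law 3 comes entirely from fluctuations. Annealing the learning rate or averaging predictions [10] acts on these directly. Adaptive optimizers add a separate bias on rare tokens [19].

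**What is not covered.** We treat one context and plain SGD at stationarity, and we do not bound the time needed to reach it. The error rate in Theorem 3 is not optimized and should be read asymptotically. The critical window in Law 2 remains open.

## References

1. N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.
2. S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
3. Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.
4. A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
5. K. Liu, L. Ziyin, M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*, 2021.
6. C. Schmid, J. M. Murray. Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473, 2026.
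7. M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.
8. D. Aldous. Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.*, 2017.
9. R. Cortez, H. Tossounian. Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.
10. D. Babichev, F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. arXiv:1804.05567, 2018.
11. S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.
12. F. Guillemin, P. Robert, B. Zwart. AIMD algorithms and exponential functionals. *Ann. Appl. Probab.*, 2004.
13. J. Bertoin, P. Biane, M. Yor. Poissonian exponential functionals, q-series, q-integrals, and the moment problem for log-normal distributions. *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.
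14. E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed., 1986.
15. I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
16. M. E. A. Seddik et al. How bad is training on synthetic data? A statistical analysis of language model collapse. 2024.
17. A. T. Suresh, A. Thangaraj, A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.
18. M. V. Burnashev. Data transmission over a discrete channel with feedback: random transmission time. *Probl. Inf. Transm.*, 1976.
19. S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.
20. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

---

# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $Z_t=\sum_je^{\ell_{t,j}}$ | softmax normalizer |
| $\delta=\max_jp_j$ | largest target probability |
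| $\kappa=e^\eta\delta$, $\ \Lambda=\log(e/\delta)$ | small parameter and logarithmic factor |
| $\theta=1/(1+\eta)$ | auxiliary inverse temperature |
| $K(a,b)=a\log(a/b)-a+b\ge0$ | divergence between positive numbers |
| $\Delta f=f_{t+1}-f_t$ | one-step increment |

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. In Appendix B, $C$ and $O(\cdot)$ involve only universal constants.

## A Theoretical results regarding stationary laws

A *stationary law* is an invariant probability law of (1) on $\{\ell\in\mathbb R^k:\sum_j\ell_j=0\}$, where $p$ is positive on all $k$ coordinates. We extend it to a stationary process $(\ell_t,y_t)_{t\in\mathbb Z}$ in which $y_t$ is independent of $\ell_t$ and of all earlier variables. We repeatedly use that $\mathbb E\Delta f=0$ for an integrable stationary sequence $f$.

**Proposition 1 (Training reaches stationarity).** *Stationary laws exist and have finite moments of all orders. If $\eta<4$, there is exactly one. Run (1) from $\ell_0=0$ on a vocabulary of size $d\ge k$. Then every limit point of $\frac1n\sum_{t<n}\mathbb ED_{\rm KL}(p\|q_t)$ equals $F_p$ for some stationary law.*

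*Proof.* **Step 1: Moments.** Since $e^{\eta q_j}\le1+e^\eta q_j$ and $q_je^{-\ell_j}=1/Z$, iterating (1) gives

$$e^{-\ell_{t,j}}\le e^{-\eta N_j(0,t)}e^{-\ell_{0,j}}+e^\eta\sum_{s=0}^{t-1}\frac{e^{-\eta N_j(s,t)}}{Z_s}.\tag{4}$$

Moreover, $\mathbb Ee^{-\eta N_j(s,t)}=(1-p_j(1-e^{-\eta}))^{t-s}$. Under a stationary law $Z_s\ge1$, and the first term of (4) tends to zero almost surely. So $\mathbb E\min(e^{-\ell_j},M)$ is bounded independently of $M$. Together with $\sum_j\ell_j=0$, this gives all moments.

**Step 2: Training from zero.** Let $b_t$ be the mean on-support logit and $o_t$ the off-support mass. Then $\Delta b=\eta o_t/k$ and $Z_t\ge ke^{b_t}$. Off-support logits stay nonpositive, so $o_t\le de^{-b_t}$ and $1-o_t\ge k/d$. Hence $e^{b_{t+1}}-e^{b_t}\le de^\eta$, which yields

$$\sum_{t<n}o_t=O(\log n),\qquad e^{b_t-b_s}\le1+de^\eta(t-s)\quad(s\le t).$$

Let $v_t$ be the on-support logits minus $b_t$. Multiplying (4) by $e^{b_t}$ shows that $\sup_t\mathbb Ee^{-v_{t,j}}<\infty$. Thus $v_t$ has uniformly bounded moments.

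Up to errors $O(o_t)$, the vector $v_t$ follows the $k$-token update and the loss equals $D_{\rm KL}(p\|\operatorname{softmax}(v_t))$. The update is continuous, so every weak limit of the time-averaged laws of $v_t$ is stationary. Such limits exist by tightness, and the averaged losses converge along with them by uniform integrability.

**Step 3: Uniqueness.** Run two stationary copies with the same labels, as in [8, 9]. A limit of their time-averaged joint laws is a stationary coupling. Stationarity of $\|\ell-\ell'\|^2$ gives

$$\mathbb E\,(\ell-\ell')\cdot(q-q')=\tfrac\eta2\mathbb E\|q-q'\|^2.$$

The Hessian of log-sum-exp has norm at most $1/2$, so $(\ell-\ell')\cdot(q-q')\ge2\|q-q'\|^2$. For $\eta<4$ this forces $q=q'$, and hence $\ell=\ell'$. ∎

**Lemma 2 (Balance identities).** *Every stationary law satisfies $\mathbb Eq=p$ and*

$$F_p+R_p=\tfrac\eta2\big(1-2\|p\|^2+\mathbb E\|q\|^2\big)\le\eta(1-\|p\|^2),\tag{5}$$

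$$F_p\ge\eta(1-\|p\|^2)-H(p),\tag{6}$$

$$\mathbb E\|q\|^2\le\kappa.\tag{7}$$

*Proof.* Stationarity of $\ell$ gives $\mathbb Eq=p$. Stationarity of $\|\ell\|^2$ gives $\mathbb E\,\ell\cdot(q-p)=\frac\eta2\mathbb E\|\mathbf 1_y-q\|^2$, which is the identity of [11]. Its left side equals $\mathbb E\,(\log q-\log p)\cdot(q-p)=F_p+R_p$, proving (5).

For (6), take expectations in

$$-\log q_{t,y_t}=\eta(1-q_{t,y_t})-\Delta\log Z-\log q_{t+1,y_t}$$

and drop the last term, which is nonnegative.

For (7), let $w$ be the probability vector with $w_j\propto q_je^{-\eta q_j}$. Then

$$\Delta\log Z=\log\sum_jq_je^{-\eta q_j}+\log\big(1+(e^\eta-1)w_{y_t}\big)\le-(1-e^{-\eta})\|q\|^2+(e^\eta-1)w_{y_t}.$$

Take expectations and use $\mathbb Ew_{y_t}\le\delta$. ∎

## B Theoretical results regarding the exact floor

### B.1 Formal statement

**Theorem 3 (Exact noise floor).** *Let $\varepsilon=\Lambda^2\kappa^{1/4}$. If $\varepsilon\le1$, then every stationary law satisfies, with $x$ as in (2),*

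$$\mathbb E\sum_j\Big|q_j-\frac1{x_j}\Big|+|F_p-F(\eta)|+|R_p-R(\eta)|\le C\varepsilon.$$

We use the known Mellin transform of the variable $X$ in (3) [12, 13]:

$$\mathbb EX^s=\eta^s\,\Gamma(1+s)\prod_{n\ge1}\frac{1-e^{-\eta(n+s)}}{1-e^{-\eta n}},\qquad s>-1.$$

All negative moments of $X$ are finite, since it dominates a multiple of a Gamma$(n)$ variable for every $n$. The formula implies $\mathbb EX^{s-1}=\mathbb EX^s\,(1-e^{-\eta s})/(\eta s)$. Expanding both formulas at $s=0$ gives

$$\mathbb E\log X=F(\eta),\qquad\mathbb EX^{-1}=1,\qquad\mathbb E[X^{-1}\log X^{-1}]=R(\eta).\tag{8}$$

In particular, $R(\eta)>0$ by strict convexity.

**A comparison process.** The variables in (2) satisfy $x_{t+1,j}=e^{-\eta\mathbf 1[y_t=j]}(x_{t,j}+\eta)$ and $x_j\ge\eta/(e^\eta-1)$. Define

$$u_j=-\log x_j,\qquad r_j=\tfrac1\eta\log(1+\eta/x_j)\in(0,1].$$

Then $u$ follows the update (1) with $r$ in place of $q$, and it is close to $\log r$:

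$$u_{t+1}=u_t+\eta(\mathbf 1_{y_t}-r_t),\qquad \omega_j:=u_j-\log r_j=\log\frac{e^{\eta r_j}-1}{\eta r_j}\in\Big[\frac{\eta r_j}2,\ \eta r_j\Big].\tag{9}$$

The proof of the theorem rests on two lemmas, which we prove afterwards.

**Lemma 4 (Comparison process).** *For every $j$, the following hold.*

*(a) $\mathbb Er_j=p_j$, $\ \mathbb Er_j^2\le e^\eta p_j^2$ and $\mathbb E[p_jx_j]\le1+\eta$. Also, $r_j\le1/x_j$ and $\mathbb E[1/x_j]\le(1+e^\eta p_j)p_j$.*

*(b) If $p_j\le1/2$, then $\mathbb E\log(p_jx_j)=F(\eta)+O((1+\eta)p_j)$.*

*(c) At fixed $\eta$, the law of $1/(p_jx_j)$ depends only on $p_j$. It tends to the law of $1/X$ in Wasserstein-1 distance as $p_j\to0$.*

**Lemma 5 (Coupling).** *If $\kappa\le1$, then $\mathcal K:=\mathbb E\sum_jK(q_j,r_j)\le C\Lambda^2\sqrt\kappa$.*

*Proof of Theorem 3.* The hypothesis $\varepsilon\le1$ implies $\kappa\le1$, $\delta\le1/2$ and $1+\eta\le\Lambda$.

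**Step 1: The prediction.** The inequality $(a-b)^2\le2(a+b)K(a,b)$ and Cauchy–Schwarz give $\mathbb E\|q-r\|_1\le2\sqrt{\mathcal K}\le C\varepsilon$. By Lemma 4(a), $\mathbb E\sum_j|1/x_j-r_j|\le\kappa$. This bounds the first term.

**Step 2: Replacing $q$ by $r$.** Let $f_j=\log(r_j/p_j)$. Since $\mathbb E\sum_jr_j=1$,

$$R_p=\mathcal K+\mathbb E\,(q-r)\cdot f+\mathbb E\,r\cdot f.\tag{10}$$

Lemma 4(a) gives $\mathbb E\sum_jr_je^{|f_j|}\le e^\eta+1\le e^{1+\eta}$. By Jensen's inequality, $\mathbb E\sum_jr_je^{\theta|f_j|}\le e$.

Young's inequality states that $(a-b)g\le K(a,b)+b(e^g-1-g)$. Apply it with $g=\pm\lambda\theta f_j$, where $\lambda=\Lambda\kappa^{1/4}\le1$, and use $e^g-1-g\le\lambda^2e^{\theta|f_j|}$. This gives

$$|\mathbb E\,(q-r)\cdot f|\le(1+\eta)(\mathcal K/\lambda+e\lambda)\le C\varepsilon.$$

**Step 3: Evaluating the main term.** Both $\|p\|^2$ and $\mathbb E\|r\|^2$ are at most $\kappa$. Stationarity of $\|u\|^2$ therefore gives

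$$\mathbb E\,u\cdot(r-p)=\tfrac\eta2\mathbb E\|\mathbf 1_y-r\|^2=\tfrac\eta2+O(\eta\kappa).$$

By (9), $0\le\mathbb E\,r\cdot\omega\le\eta\kappa$. Using $\mathbb Er=p$ and Lemma 4(b),

$$\mathbb E\,r\cdot f=\frac\eta2-\sum_jp_j\,\mathbb E\log(p_jx_j)+O(\eta\kappa)=R(\eta)+O(\Lambda\kappa).$$

Thus (10) gives $R_p=R(\eta)+O(\varepsilon)$. Finally, (5) and (7) give $F_p=\eta/2-R_p+O(\eta\kappa)=F(\eta)+O(\varepsilon)$. ∎

For uniform $p$ and $\eta\le\log k-9\log\log k$, we have $\varepsilon=O((\log k)^{-1/4})$. This is the first case of Law 2.

### B.2 Proof of Lemma 4

We drop the index $j$.

**Part (a).** Summing the geometric series gives $\mathbb Ex\le\eta/(p(1-e^{-\eta}))\le(1+\eta)/p$. Since $x$ is also bounded below, $u$ has all moments. Stationarity in (9) then gives $\mathbb Er=p$.

The definition of $r$ gives $1/(x+\eta)\le r\le1/x$ and

$$\frac1x-\frac1{x+\eta}=\frac{e^{\eta r}-2+e^{-\eta r}}\eta\ge\eta r^2.$$

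Stationarity of $1/x$ reads $\mathbb E[1/x]=(1+p(e^\eta-1))\,\mathbb E[1/(x+\eta)]$. This gives the bound on $\mathbb E[1/x]$. It also gives $\eta\,\mathbb Er^2\le p^2(e^\eta-1)\le\eta e^\eta p^2$.

**Parts (b) and (c).** Grouping the terms of (2) by the value of $N_j$ gives

$$x=\eta\Big(\sum_{n\ge0}e^{-\eta n}G_n-1\Big),$$

where the $G_n$ are independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Realize them as $G_n=\lceil E_n/\mu\rceil$ with $\mu=-\log(1-p)\in[p,p+p^2]$. Then

$$X/\mu-\eta\le x\le X/\mu+1.$$

Since $\mathbb E\log(x+\eta)-\mathbb E\log x=\eta p$, Equation (8) gives

$$F(\eta)-\eta p\le\mathbb E\log(\mu x)\le F(\eta)+\mu\,\mathbb EX^{-1}=F(\eta)+\mu.$$

This proves (b). In the same realization, $1/(px)\to1/X$ almost surely. By (a), its mean tends to $1=\mathbb EX^{-1}$. Scheffé's lemma proves (c). ∎

### B.3 Proof of Lemma 5

**Proof strategy.** We drive $\ell$ and $u$ with the same labels, so that the noise cancels in their difference. The only significant error is then a covariance with $\log Z$. We split this covariance over groups of tokens of comparable probability. Within each group we replace the normalizer by a slowly moving version and sum by parts in time.

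**Step 1: Cancelling the noise.** The difference $D=\ell-u$ satisfies $\Delta D=-\eta(q-r)$. Stationarity of $\|D\|^2$ gives $\mathbb E\,D\cdot(q-r)=\frac\eta2\mathbb E\|q-r\|^2$. Substituting $D_j=\log(q_j/r_j)+\log Z-\omega_j$ yields

$$\mathbb E\sum_j\big[K(q_j,r_j)+K(r_j,q_j)\big]+\mathbb E\Big[\Big(1-\sum_jr_j\Big)\log Z\Big]=\mathbb E\sum_j\Big[\frac\eta2(q_j-r_j)^2+\omega_j(q_j-r_j)\Big].$$

By (9), the summand on the right is at most $\frac\eta2(q_j^2-r_j^2)$ if $q_j\ge r_j$, and is nonpositive otherwise. By (7), the right side is at most $\eta\kappa/2$.

**Step 2: Splitting by scale.** Partition the tokens into the nonempty groups $B=\{j:a/2<p_j\le a\}$, with $a=2^{-i}\delta$ and $i\ge0$. Then $|B|\le2/a$. Define

$$\xi_B=p(B)-r(B),\qquad Z_B=\sum_{j\in B}e^{\ell_j}=Z\,q(B).$$

We have $\sum_B\xi_B=1-\sum_jr_j$. Since $\mathbb E\xi_B=0$,

$$\mathbb E[\xi_B\log Z]=\mathbb E[\xi_B\log Z_B]-\mathbb E\Big[\xi_B\log\frac{q(B)}{p(B)}\Big].$$

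The log-sum inequality gives $\sum_{j\in B}K(r_j,q_j)\ge K(r(B),q(B))$. Direct expansion gives

$$K(r(B),q(B))-\xi_B\log\frac{q(B)}{p(B)}=K(r(B),p(B))+K(p(B),q(B))\ge0.$$

Step 1 therefore implies

$$\mathcal K\le\frac{\eta\kappa}2+\sum_B\big|\mathbb E[\xi_B\log Z_B]\big|.\tag{11}$$

**Step 3: Fluctuations within a group.** We use three facts from [20]. Multinomial indicators are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables. For negatively associated variables, the variance and the exponential moments of the sum are at most their values under independence.

Both $r_j$ and $u_j$ are increasing functions of $(\mathbf 1[y_s=j])_{s<t}$. These facts therefore apply to them, by truncating the past and passing to the limit. By Lemma 4(a),

$$\mathbb E\xi_B^2\le e^\eta\sum_{j\in B}p_j^2\le e^\eta a.\tag{12}$$

Let $A=3+\eta$. Lemma 4(a) also gives $\mathbb Ee^{|u_j-\log p_j|}\le A$, and hence $\mathbb Ee^{|u_j-\mathbb Eu_j|}\le A^2$. For $|\lambda|\le1$, the inequality $e^{\lambda z}\le1+\lambda z+\lambda^2e^{|z|}$ then gives $\mathbb Ee^{\lambda(u_j-\mathbb Eu_j)}\le e^{\lambda^2A^2}$. Thus $U=\sum_{j\in B}(u_j-\mathbb Eu_j)$ satisfies

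$$\mathbb E\exp\Big(\frac{|U|}{A\sqrt{|B|}}\Big)\le2e.\tag{13}$$

**Step 4: A slowly moving normalizer.** Let $c=\theta^{-1}\log\sum_{j\in B}e^{\theta\ell_j}$. Both $c$ and $\log Z_B$ exceed $\max_{j\in B}\ell_j$ by an amount in $[0,\theta^{-1}\log|B|]$. By (12),

$$\big|\mathbb E[\xi_B(\log Z_B-c)]\big|\le(1+\eta)\log(2/a)\sqrt{e^\eta a}.\tag{14}$$

Each logit moves by at most $\eta$, so $W=|\Delta c|/\eta\le1$. Let $w$ be the probability vector on $B$ with $w_j\propto e^{\theta\ell_j}$, extended by zero. Only the observed logit can increase, so

$$(\Delta c)_+\le\theta^{-1}(e^{\theta\eta}-1)\,w_{y_t}\le2\eta\, w_{y_t}.$$

Since $\mathbb Ew_{y_t}\le a$ and $\mathbb E\Delta c=0$, we obtain $\mathbb EW\le4a$.

**Step 5: Summation by parts.** Given the past, $\Delta U$ has mean $\eta\xi_B$. Stationarity of $cU$ therefore gives

$$\eta\,\mathbb E[c\,\xi_B]=\mathbb E[c_t\,\Delta U]=-\mathbb E[U_{t+1}\,\Delta c].$$

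For $W\in[0,1]$ and real $Y$, we have $WY\le W\log(1/a)+ae^Y$. Take $Y=|U_{t+1}|/(A\sqrt{|B|})$ and use (13):

$$|\mathbb E[c\,\xi_B]|\le A\sqrt{|B|}\,\big(4a\log(1/a)+2ea\big)\le C(1+\eta)\sqrt a\,\log(e/a).$$

Add (14) and sum over $a=2^{-i}\delta$. The sum in (11) is at most $C(1+\eta)\Lambda\sqrt\kappa$. Since $\kappa\le1$ implies $1+\eta\le\Lambda$, the lemma follows. ∎

## C Theoretical results regarding large learning rates

**Theorem 6 (Repetition of the last label).** *Let $p$ be uniform on $k\ge2$ tokens, let $\eta\ge2$, and set $\sigma=2k\eta/(e^\eta-1)$. Every stationary law satisfies*

$$\mathbb E[1-q_{t+1,y_t}]\le\sigma,\qquad 0\le F_p-\Big(\eta\big(1-\tfrac1k\big)-\log k\Big)\le\eta\sigma.$$

For $\eta\ge\log k+3\log\log k$ we have $\eta\sigma=O(1/\log k)$, which is the second case of Law 2.

*Proof.* We observe the chain halfway through each update and find a potential that decreases unless the last label dominates.

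**Step 1: The half-step chain.** Let $m_t=\ell_t-\eta q_t$, which is independent of $y_t$. Then $\ell_{t+1}=m_t+\eta\mathbf 1_{y_t}$ and $\Delta m=\eta(\mathbf 1_{y_t}-q_{t+1})$. Write $y=y_t$, $q=q_{t+1}$, $s=1-q_y$ and $V_t=\sum_je^{-m_{t,j}}$.

For $j\ne y$ we have $e^{m_{t,y}-m_{t,j}}=e^{-\eta}(1-s)/q_j$. With $g(z)=(e^{\eta z}-1)/z$, it follows that

$$e^{m_{t,y}}\Delta V=(1-s)e^{-\eta}\sum_{j\ne y}g(q_j)-(1-e^{-\eta s}).$$

**Step 2: A deterministic bound.** The function $g$ is convex with $g(0)=\eta$, so $\sum_{j\ne y}g(q_j)\le(k-2)\eta+g(s)$. If $\eta s\le1$, then $g(s)\le2\eta$. If $\eta s>1$, then

$$(1-s)e^{-\eta}g(s)\le\eta(1-s)e^{-\eta(1-s)}(1-e^{-\eta s})\le\tfrac12(1-e^{-\eta s}).$$

In both cases,

$$e^{m_{t,y}}\Delta V\le k\eta e^{-\eta}-\tfrac12(1-e^{-\eta s}).$$

**Step 3: Averaging over the label.** Let $\nu_j=e^{-m_{t,j}}/V_t$, and let $s_j$ be the value of $s$ when $y=j$. Since $0=\mathbb E\Delta\log V\le\mathbb E[\Delta V/V_t]$,

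$$\mathbb E\sum_j\nu_j(1-e^{-\eta s_j})\le2k\eta e^{-\eta}.$$

Given $m_t$, both $\nu_j$ and $s_j$ are larger for tokens with smaller $m_{t,j}$. By Chebyshev's sum inequality, the bound still holds with $\nu_j$ replaced by $1/k$. Since $1-e^{-\eta s}\ge(1-e^{-\eta})s$, we get $\mathbb Es\le\sigma$.

**Step 4: The floor.** The lower bound is (6). For the upper bound, (5) gives $F_p\le\eta(1-1/k)-\log k+\mathbb EH(q)$. Now $H(q)\le s\log(ek/s)$, and this function of $s$ is concave and increasing on $(0,k]$. For $\eta\ge2$ we have $\sigma\le k$ and $\log(ek/\sigma)\le\eta$. Hence $\mathbb EH(q)\le\eta\sigma$. ∎

## D Theoretical results regarding recursive training

Fix $\eta>0$ and a positive distribution $p^0$ on $k\ge2$ tokens. Given $\mathcal F_g=\sigma(p^0,\dots,p^g)$, let $p^{g+1}$ be the softmax of a draw from any stationary law with target $p^g$. Let $T=\#\{g\ge0:\|p^g\|_\infty\le1/2\}$.

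**Theorem 7 (Collapse time).** *Almost surely, $p^g$ converges to a point mass at a token $J\sim p^0$. For every $\alpha>0$ there is a constant $C(\eta,\alpha)$, independent of $k$ and $p^0$, such that*

$$\mathbb E\big|R(\eta)\,T-\log(1/p^0_J)\big|\le\alpha H(p^0)+C(\eta,\alpha).$$

Theorem 3 does not apply once a token is heavy. The next lemma, proved after the theorem, shows that such generations contribute a bounded amount in total.

**Lemma 8 (Generations with a heavy token).** *For every $\delta_0\in(0,1/2]$,*

$$\mathbb E\sum_g(1-\|p^g\|_\infty)\,\mathbf 1[\|p^g\|_\infty>\delta_0]\le C(\eta,\delta_0).$$

*Proof of Theorem 7.* We treat $p^g$ as the posterior law of the eventual winner and follow its log-probability, as in the analysis of feedback coding [18].

**Step 1: Conditioning on the winner.** By Lemma 2, $p^g$ is a bounded martingale, so it converges. Lemma 8 with $\delta_0<1/k$ shows that the limit is a point mass. Thus $\mathbb P(J=j\mid\mathcal F_g)=p^g_j$.

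The increments $Y_g=\log(p^{g+1}_J/p^g_J)$ sum to $\log(1/p^0_J)$. Write $p=p^g$, $q=p^{g+1}$ and $\rho_j=q_j/p_j$, and let $\mathbb E_g$ denote expectation given $\mathcal F_g$. By Bayes' rule, for every test function $\psi$,

$$\mathbb E_g[\psi(Y_g)\mid J=j]=\mathbb E_g[\rho_j\,\psi(\log\rho_j)].\tag{15}$$

Call generation $g$ *flat* if $\|p^g\|_\infty\le\delta_0$, where $\delta_0\le1/2$ is chosen below. Let $N$ be the number of flat generations.

**Step 2: Generations that are not flat.** Since $q_j\in[0,1]$ has conditional mean $p_j$, we have $\mathbb E_g|q_j-p_j|\le2p_j(1-p_j)$. By (15), (5) and $q_j\log(p_j/q_j)\le p_j-q_j$,

$$\mathbb E_g|Y_g|\le R_p+\mathbb E_g\|q-p\|_1\le(\eta+2)(1-\|p\|^2)\le2(\eta+2)(1-\|p\|_\infty).$$

By Lemma 8, both $\mathbb E\sum_{g\text{ not flat}}|Y_g|$ and $\mathbb E|T-N|$ are at most $C(\eta,\delta_0)$.

**Step 3: Flat generations.** Let $\psi$ clip its argument to $[-M,M]$. The function $G(\rho)=\rho\,\psi(\log\rho)$ is $(M+1)$-Lipschitz. Put $\mu_j=\mathbb E_gG(\rho_j)$.

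By Theorem 3 and Lemma 4(c), both $\sum_jp_j|\mu_j-\mathbb EG(1/X)|$ and $|R_p-R(\eta)|$ tend to zero with $\delta_0$, uniformly over flat generations. By (8), $\mathbb EG(1/X)\to R(\eta)$ as $M\to\infty$. Since $\rho\,(\log(1/\rho)-M)_+\le e^{-M}$, the clipping error satisfies

$$\mathbb E_g|Y_g-\psi(Y_g)|\le R_p-\sum_jp_j\mu_j+2e^{-M}.$$

Given $\alpha'>0$, we can therefore choose $M$, and then $\delta_0$, so that every flat generation satisfies

$$R_p\ge R(\eta)/2,\qquad\mathbb E_g|Y_g-\psi(Y_g)|+\mathbb E_g|\mu_J-R(\eta)|\le\alpha'.$$

**Step 4: Summing over generations.** Each generation loses $R_p\ge0$ nats of entropy in conditional expectation, so $\mathbb EN\le2H(p^0)/R(\eta)$. By (15), the terms $(\psi(Y_g)-\mu_J)\mathbf 1[g\text{ flat}]$ are martingale differences for the filtration $\mathcal F_g\vee\sigma(J)$. They are bounded by $2M$, so

$$\mathbb E\Big|\sum_{g\text{ flat}}\big(Y_g-R(\eta)\big)\Big|\le2M\sqrt{\mathbb EN}+\alpha'\,\mathbb EN\le2\alpha'\,\mathbb EN+M^2/\alpha'.$$

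Take $\alpha'=\alpha R(\eta)/4$ and add the bounds of Step 2. ∎

*Proof of Lemma 8.* Here $c>0$ denotes constants that depend only on $\eta$ and $\delta_0$.

**Step 1: A heavy token keeps fluctuating.** Consider a stationary chain whose target has a most likely token $j$ with $p_j>\delta_0$. Set

$$\pi=1-p_j,\qquad s=1-q_j,\qquad z=\log(s/q_j)-\log(\pi/p_j).$$

Then $e^{-|z|}\le s/\pi\le e^{|z|}$. In one step every other logit falls by at most $\eta s$, so

$$-2\eta s\le\Delta z\le-\eta s\ \text{ if }y=j,\qquad\Delta z\ge\eta(1-2s)\ \text{ if }y\ne j.$$

Let $\beta=\min(\log2,\eta/32)$ and $P=\mathbb P(|z|\ge\beta)$. We claim that $P\ge c$.

Suppose first that $\pi\ge1/8$. If $|z|<\beta$, then $s\ge1/16$, and the label $j$ moves $z$ out of $(-\beta,\beta)$. By stationarity, $P\ge\delta_0(1-P)$.

Suppose now that $\pi<1/8$, and let $\phi$ be $z$ clipped to $[\beta,2\beta]$. If $|z|<\beta$, then $s\le1/4$, and any label other than $j$ raises $\phi$ by $\beta$. The value $\phi$ can fall only when $\beta<z<2\beta+2\eta$. It then falls by at most $2\eta s\le2\eta\pi e^{2\beta+2\eta}$. Since $\mathbb E\Delta\phi=0$,

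$$\beta\pi(1-P)\le2\eta\pi e^{2\beta+2\eta}P.$$

This proves the claim in both cases.

**Step 2: A bounded potential.** We have $z=\log(s/\pi)-\log(q_j/p_j)$ and $|q_j/p_j-1|\le|s/\pi-1|/\delta_0$. Thus $|z|\ge\beta$ implies $|s/\pi-1|\ge c$. Since $\mathbb Es=\pi$,

$$\mathbb E[s\log s]-\pi\log\pi=\pi\,\mathbb EK(s/\pi,1)\ge c\pi.$$

The function $\Phi(p)=\sum_i(1-p_i)\log(1-p_i)$ takes values in $[-1,0]$, and each of its terms is convex. So $\Phi(p^g)$ is a bounded submartingale. Its conditional increment is at least $c(1-\|p^g\|_\infty)$ whenever $\|p^g\|_\infty>\delta_0$. Summing over $g$ proves the lemma. ∎
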